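# Validating Public and Private Surveys Saves at Most a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey of doubtful quality can be checked against a small trusted sample from the population. We ask how much smaller this sample can be than one that would replace the survey altogether, and we answer for all downstream tasks at once. Suppose that the population lies in a convex model of Kullback–Leibler radius $R$, and that every survey in the model can be validated with $s$ trusted samples, under an arbitrary notion of credibility. We give an algorithm that uses the validator to build a credible survey from $O(Rs^2+s)$ samples. This bound is optimal in both $R$ and $s$. Under $\alpha$-local differential privacy with $\alpha\le1$, it becomes $O(\alpha^2Rs^2+s)$.

We also obtain three general results in distribution testing. First, every statistical task on a domain of size $K$ that can be verified with $s$ samples and an untrusted prover can be solved with $O(s^2\log K)$ samples and no prover. Second, the inequality $n_{\rm est}\lesssim\epsilon^2n_{\rm gof}^2$ between estimation and testing holds for every compact convex Gaussian sequence model. It was known for orthosymmetric sets, with a logarithmic loss. Third, every distribution property that is testable with $s$ samples is tolerantly testable with $O(s^2\log^2K)$ samples. A near-quadratic bound was known for label-invariant properties.

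## 1 Introduction

Large surveys are expensive, and the compromises made in collecting them can distort the conclusions drawn from them. An analyst who distrusts a survey has two options. She can collect trusted data and redo the analysis, or she can collect trusted data and only check the survey. The second option is attractive if checking is much cheaper.

Basu et al. (2024) proposed to make the check *task-specific*. They call a survey credible if the regression model fitted on it is close to the model of the population, even when the two distributions are far apart. Their tester uses a number of trusted samples that does not depend on the dimension, but for a finite survey it may accept data that are not credible. A later tester (Basu et al., 2025) is two-sided. It compares residual errors, which presumes that the survey and the population have the same noise level. The first paper closes by asking about other tasks, such as kernel regression and principal component analysis. Behind all these cases lies one question:

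> *For a given task, how much cheaper can it be to validate a survey than to redo it?*

The known examples suggest an answer. A distribution on $k$ points can be validated in total variation with about $\sqrt k$ samples, while learning it takes about $k$ (Paninski, 2008; Valiant and Valiant, 2017). The same square root appears for smooth densities (Gerber and Polyanskiy, 2024), for classifiers (Goldwasser et al., 2021; Mutreja and Shafer, 2023), and for families of bounded statistics (Bun et al., 2026). Each of these results relies on the structure of its task. They leave open whether another task could allow a much larger saving.

Two further issues arise in practice. The trusted respondents may release their records only under local differential privacy (LDP). Also, no real survey is exact, so one wants a test that tolerates small discrepancies. This leads to a second question:

> *Does the same law govern private validation, and does it also bound the cost of tolerance?*

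### 1.1 Problem Formulation

Records lie in a finite set $\mathcal X$ of size $K\ge2$. A *model* $\mathcal C$ is a set of distributions on $\mathcal X$. We write $P\in\mathcal C$ for the population and $Q\in\mathcal C$ for the distribution that a survey represents.

**Definition 1 (Credibility).** A credibility relation specifies, for each $P\in\mathcal C$, which $Q\in\mathcal C$ are *credible for* $P$. We require only that $P$ is credible for itself.

For regression, $Q$ is credible for $P$ when their least-squares fits are close in $L^2(P)$. For principal component analysis, it is credible when its leading subspace captures nearly the optimal variance under $P$. The relation need not be symmetric or come from a metric.

**Definition 2 (Validator and Learner).** An *$s$-sample validator* receives any $Q\in\mathcal C$ and $s$ independent samples from an unknown $P\in\mathcal C$. It accepts with probability at least $2/3$ if $Q=P$. It rejects with probability at least $2/3$ if $Q$ is not credible for $P$. A *learner* receives only samples from $P$ and must output a $Q$ that is credible for $P$.

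This definition asks very little of the validator. It knows the survey distribution exactly, and it need only accept a perfect survey. Our limits therefore also apply to validators that are tolerant, or that see only a finite sample from $Q$.

### 1.2 Our Contributions

Sections 3 and 4 use two assumptions.

**Assumption 1 (Convex Model).** $\mathcal C$ is closed and convex.

**Assumption 2 (Radius).** We know a distribution $Q_0$ and a number $R$ such that $\mathrm{KL}(P\|Q_0)\le R$ for all $P\in\mathcal C$.

The set of *all* distributions satisfies both with $R=\log K$. The populations with $P\le BQ_0$, which is the usual condition of bounded selection bias, satisfy both with $R=\log B$.

**1. A Square-Root Law for Every Task.** Our algorithm `SurBoost` turns any $s$-sample validator into a learner that uses $O(Rs^2+s)$ samples (Theorem 4). The term $Rs^2$ cannot be improved (Theorem 5). The same limit holds for interactive proofs (Corollary 6). It also turns every Fano lower bound for learning into a lower bound for testing (Corollary 7).

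**2. The Law under Local Privacy.** A sequentially interactive $\alpha$-LDP validator with $s$ respondents yields an $\alpha$-LDP learner with $O(\min\{1,\alpha^2\}Rs^2+s)$ respondents (Theorem 8).

**3. Testing versus Estimation.** For every compact convex Gaussian sequence model, $n_{\rm est}(3\epsilon)\le C\epsilon^2n_{\rm gof}(\epsilon)^2$ with a universal constant $C$ (Theorem 9). This removes the orthosymmetry assumption and the logarithmic factor from the theorem of Jia and Polyanskiy (2025).

**4. The Cost of Tolerance.** For every distribution property, tolerant testing is at most quadratically harder than testing, up to a factor $\log^2K$ (Theorem 10). Chakraborty et al. (2022) proved a near-quadratic bound for label-invariant properties and obtained partial results for general ones.

Appendix A discusses related work and the origin of our techniques. Complete proofs are in Appendices B–E.

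## 2 Notations and Preliminaries

**Notations.** Logarithms are natural, and $c,C$ denote positive universal constants. We write $\mathrm{TV}$ for total variation distance, and $\mathrm{TV}(P,\Pi)=\inf_{Q\in\Pi}\mathrm{TV}(P,Q)$. Pinsker's inequality states that $\mathrm{TV}^2\le\mathrm{KL}/2$. Confidence parameters satisfy $\delta\in(0,1/2]$. Validators are assumed measurable.

### 2.1 Information Projection

For a distribution $H$, let $\mathrm{proj}(H)$ minimize $\mathrm{KL}(Q\|H)$ over $Q\in\mathcal C$.

**Lemma 3 (Csiszár, 1975).** *If $\mathcal C$ is closed and convex and the minimum is finite, then $\mathrm{KL}(P\|\mathrm{proj}(H))\le\mathrm{KL}(P\|H)$ for all $P\in\mathcal C$.*

In particular, we may assume that $Q_0\in\mathcal C$.

### 2.2 Local Differential Privacy

A channel $W$ from $\mathcal X$ to a finite set of messages is *$\alpha$-LDP* if $W(z|x)\le e^\alpha W(z|x')$ for all $x,x',z$. In a *sequentially interactive* protocol, the analyst first draws a public seed $\xi$. Respondent $j$ then sends a single message $Z_j\sim W_j(\cdot|X_j)$, where the channel $W_j$ may depend on $\xi$ and on $Z_{<j}$. Non-interactive protocols are a special case.

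## 3 `SurBoost`: A Framework for Turning Validators into Learners

`SurBoost` maintains a synthetic survey and improves it after each run of the validator. It calls a subroutine `Step`, which comes with a rate $\lambda>0$. For public data, $\lambda=1$.

**Algorithm 1: `SurBoost`**

1. Set $T=\max\{1,\lceil144Rs/\lambda\rceil\}$ and $m=\lceil288\log(8/\delta)\rceil$.
2. For $t=0,\dots,T-1$, set $Q_{t+1}=\texttt{Step}(Q_t)$.
3. Choose $t$ uniformly from $\{0,\dots,T-1\}$, and run the validator on $Q_t$ with fresh data $m$ times.
4. If at most $5m/8$ runs reject, return $Q_t$. Otherwise, start a new *attempt* at Line 2.

Let $\psi(x_1,\dots,x_s)$ be the probability that the validator rejects $Q$ on the given sample. Define the *payoff*

$$L=1+\tfrac1{12}\big(\psi-\mathbb E_Q\psi\big),\tag{1}$$

where $\mathbb E_Q$ means that the data are drawn from $Q$. Let $L_j(x_1,\dots,x_j)$ be the mean of $L$ when the remaining $s-j$ records are drawn from $Q$. Thus $L_0=1$ and $L_s=L$.

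**Algorithm 2: `Step`$(Q)$ for public data**

1. Draw fresh samples $X_1,\dots,X_s$ from $P$.
2. For $j=1,\dots,s$, set $H_j(x)=Q(x)\,L_j(X_{<j},x)/L_{j-1}(X_{<j})$.
3. Return $\mathrm{proj}\big(\frac1s\sum_jH_j\big)$.

**High-level Overview.** The payoff is a bet against the survey, and the bet is fair if the survey is perfect. Read one record at a time, it is a sequence of forecasts $H_1,\dots,H_s$. If the validator tends to reject, these forecasts beat $Q$ by a constant in total logarithmic loss. Their average is then closer to $P$ than $Q$ is, by order $1/s$ in KL divergence. The divergence starts at no more than $R$, so this can happen only $O(Rs)$ times. Each time costs $s$ samples.

**Theorem 4 (Correctness of `SurBoost`).** *Suppose that Assumptions 1 and 2 hold, and consider any credibility relation with an $s$-sample validator. For every $P\in\mathcal C$, `SurBoost` returns a survey that is credible for $P$ with probability at least $1-\delta$. Its expected number of samples is*

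$$O\big(Rs^2+s\log(1/\delta)\big).$$

Stopping after a constant number of attempts gives error at most $1/4$ with $O(Rs^2+s)$ samples in the worst case. So if learning requires $N$ samples, validation requires $\Omega(\min\{N,\sqrt{N/R}\})$.

**Theorem 5 (Optimality).** *For all integers $k\ge1$ and $d\ge17$, there are a closed convex model with $R=2d\log2$ and a credibility relation with the following properties. There is a validator with $O(\sqrt k)$ samples. Every learner with at most $kd/32$ samples fails with probability at least $1/2$ on some population.*

**Remark 1 (Small Radius).** The bound is also attained when $R\le1$. Let $\mathcal C$ consist of the distributions on $k$ points with $|kP(x)-1|\le\eta$, so that we may take $R=\eta^2$. Call $Q$ credible for $P$ if $\mathrm{TV}(P,Q)\le c\eta$. Validation takes $O(\sqrt k/\eta^2)$ samples (Valiant and Valiant, 2017). Learning takes $\Omega(k/\eta^2)$ by the standard Assouad argument.

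**Remark 2 (Necessity of Convexity).** The uniform distributions on the linear hyperplanes of $\mathbb F_2^d$ form a model of radius $\log2$. Each can be tested against all the others with two samples. Identifying one of them takes $d-O(1)$ samples.

The publisher of a survey might also answer the analyst's questions, which gives an interactive proof. Formally, a *task* assigns a set of correct answers to each $P\in\mathcal C$. A *verifier* draws $s$ samples, interacts with a prover, and then aborts or outputs an answer.

**Corollary 6 (Limits of Interactive Proofs).** *Suppose that Assumptions 1 and 2 hold. Suppose that for every $P\in\mathcal C$, some prover makes the verifier abort with probability at most $1/3$, and no prover makes it output a wrong answer with probability more than $\beta$. Then the task can be solved without a prover, with error at most $3\beta+2\delta$, using $O(Rs^2+s\log(1/\delta))$ samples in expectation.*

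The number of rounds, the communication and the computation are unrestricted. For arbitrary populations and constant error, the bound is $O(s^2\log K)$.

**Corollary 7 (A Fano Inequality for Testing).** *Let $\mathcal C$ be convex, and let $P_1,\dots,P_M\in\mathcal C$ with $M\ge4$. Suppose that $\mathrm{KL}(P_i\|H)\le\rho$ for some $H$ and all $i$, and that no survey is credible for two of the $P_i$. Then every validator needs at least $c\sqrt{\log M}/\rho$ samples.*

Under the same hypotheses, Fano's inequality gives $c\log M/\rho$ for learning.

**Remark 3 (Regression).** Fix the covariate distribution and let $y\in\{\pm1\}$. Suppose that $\mathbb E[y|x]=f(x)$, where $f$ lies in a convex class $\mathcal F$ of functions bounded by $1/2$. This covers bounded Lasso, ridge and kernel classes. The model is convex, and $\mathrm{KL}(P_f\|P_g)\le\frac43\|f-g\|_{L^2}^2$. Suppose that a ball of radius $4\epsilon$ in $\mathcal F$ contains $M\ge4$ functions at mutual distance more than $2\epsilon$. Then validating a fit to accuracy $\epsilon$ needs $\Omega(\sqrt{\log M}/\epsilon^2)$ samples.

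## 4 Validating Surveys with LDP

Now let the validator be a sequentially interactive protocol, whose channels may depend on the survey $Q$. Let $\psi(\xi,Z_1,\dots,Z_s)$ be its rejection probability, and define $L$ by (1). Let $L_j(\xi,Z_{\le j})$ be the mean of $L$ when the remaining respondents are drawn from $Q$. The bet now concerns messages, so we pull it back to records through the channel.

**Algorithm 3: `Step`$(Q)$ for private data**

1. Run the validator on $Q$ with $s$ new respondents.
2. For each $j$, set
$$g_j(z)=\frac{L_j(\xi,Z_{<j},z)}{L_{j-1}(\xi,Z_{<j})}-1,\qquad f_j(x)=\sum_zW_j(z|x)\,g_j(z).$$
3. If $\alpha\le1$, set $\lambda=2/(e^\alpha-1)^2$ and $H_j\propto Qe^{\lambda f_j}$. Otherwise, set $\lambda=1$ and $H_j=Q(1+f_j)$.
4. Return $\mathrm{proj}\big(\frac1s\sum_jH_j\big)$.

**Theorem 8 (Learning from a Private Validator).** *Suppose that Assumptions 1 and 2 hold, and that there is a sequentially interactive $\alpha$-LDP validator with $s$ respondents. Then `SurBoost` with Algorithm 3 is a sequentially interactive $\alpha$-LDP protocol. It returns a credible survey with probability at least $1-\delta$, and its expected number of respondents is*

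$$O\big(\min\{1,\alpha^2\}\,Rs^2+s\log(1/\delta)\big).$$

*Proof Sketch.* Privacy makes the oscillation of $f_j$ at most $O(\alpha)$ times the root mean square of $g_j$. We can therefore lengthen the step by a factor of order $\alpha^{-2}$, and the progress grows by the same factor.

**Remark 4 (Optimality).** Consider the model of Remark 1 with $\alpha\le1$. Private validation takes $O(k/(\alpha\eta)^2)$ respondents (Acharya et al., 2019). Private learning takes $\Omega(k^2/(\alpha\eta)^2)$ by the private Assouad bound of Duchi et al. (2018). This matches the term $\alpha^2Rs^2$.

**Remark 5 (Other Constraints).** The analysis for $\lambda=1$ uses no property of the channels. Hence the bound $O(Rs^2+s\log(1/\delta))$ also holds for approximate LDP and for communication constraints.

## 5 Testing versus Estimation in the Gaussian Sequence Model

The Gaussian sequence model is the standard idealization of regression. We observe independent samples from $\mathcal N(\theta,I_d)$, where $\theta$ lies in a known set $\Gamma\subset\mathbb R^d$.

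Let $n_{\rm est}(\Gamma,\epsilon)$ be the least number of samples that allows $\sup_{\theta\in\Gamma}\mathbb E\|\hat\theta-\theta\|_2^2\le\epsilon^2$. Let $n_{\rm gof}(\Gamma,\epsilon;\mu)$ be the least number that allows testing $\theta=\mu$ against $\{\theta\in\Gamma:\|\theta-\mu\|_2\ge\epsilon\}$ with both errors at most $1/4$.

Gerber and Polyanskiy (2024) observed that $n_{\rm est}\asymp\epsilon^2n_{\rm gof}^2$ in several classical models. Jia and Polyanskiy (2025, Theorem 3.1) proved that

$$n_{\rm est}(\Gamma,\epsilon)\le64\log(2d)\,\epsilon^2\,n_{\rm gof}(\Gamma,\epsilon/\sqrt2;0)^2$$

for compact convex sets that are *orthosymmetric*, meaning invariant under all coordinate sign changes.

**Theorem 9 (Square-Root Law for Convex Sets).** *For every $d$, every compact convex $\Gamma\subset\mathbb R^d$ and every $\epsilon>0$,*

$$n_{\rm est}(\Gamma,3\epsilon)\le C\,\epsilon^2\sup_{\mu\in\Gamma}n_{\rm gof}(\Gamma,\epsilon;\mu)^2 .$$

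*If $\Gamma=-\Gamma$, the supremum can be replaced by its value at $\mu=0$.*

*Proof Sketch.* We run `SurBoost` in continuous time. By convexity, validation at radius $2^j\epsilon$ is $4^j$ times cheaper than at radius $\epsilon$. We halve the error repeatedly, and the costs form a convergent series.

**Remark 6 (Sharpness).** Up to constant factors in $n$ and $\epsilon$, equality holds for all orthosymmetric, convex and quadratically convex compact sets. Without symmetry, one cannot fix an arbitrary null, since testing can be easy at the apex of a cone. Both facts are in Jia and Polyanskiy (2025, Proposition 4 and Remark 3).

## 6 Tolerant Testing of Arbitrary Properties

Let $\Pi$ be any nonempty set of distributions on $\mathcal X$. For example, $\Pi$ may consist of all populations in which a survey's conclusions hold. An *$\epsilon$-tester* accepts every $P\in\Pi$ and rejects every $P$ with $\mathrm{TV}(P,\Pi)>\epsilon$, each with probability at least $2/3$. We do not assume that $\Pi$ is convex or symmetric.

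Let $A(Q)$ be the probability that the tester accepts samples from $Q$. Given the empirical distribution $\hat P$ of $N$ samples from $P$, define

$$\hat a=\min\{\mathrm{TV}(\hat P,Q):A(Q)\ge1/2\}.$$

**Theorem 10 (Tolerance Costs at Most a Square).** *Suppose that $\Pi$ has an $\epsilon$-tester with $s\ge1$ samples. Let $\eta\in(0,1]$ and $N\ge C\big(s^2\log^2K+\log(1/\delta)\big)/\eta^2$. For every $P$, with probability at least $1-\delta$,*

$$\mathrm{TV}(P,\Pi)-\epsilon-\eta\ \le\ \hat a\ \le\ \mathrm{TV}(P,\Pi)+\eta .$$

*Hence, for every $\kappa\ge0$, one can distinguish $\mathrm{TV}(P,\Pi)\le\kappa$ from $\mathrm{TV}(P,\Pi)>\kappa+\epsilon+2\eta$ with $N$ samples.*

*Proof Sketch.* The minimizer may overfit the sample. We reveal $O(s^2\log K)$ draws from it and replace it by its conditional mean. The tester barely notices the replacement. The revealed draws carry only $O(s^2\log^2K)$ bits, which is too little to overfit.

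**Remark 7 (Sharpness).** The exponent $2$ is optimal. Uniformity is testable with $O(\sqrt K)$ samples, while its tolerant version needs $\Omega(K/\log K)$ (Valiant and Valiant, 2011).

Some dependence on $K$ is also needed. On $\{0,1\}\times\mathbb F_2^d$, let $\Pi$ consist of the distributions that put mass $1/10$ on a point $(0,z)$ with $z\ne0$, and the rest on $\{1\}\times z^\perp$. A tester can read $z$ from the sample, so $O(\epsilon^{-2})$ samples suffice. The uniform distribution on $\{1\}\times z^\perp$ is within $1/10$ of $\Pi$, and that on $\{1\}\times\mathbb F_2^d$ is at distance at least $1/2$. For unknown $z$, telling these apart takes $d-O(1)$ samples.

## 7 Conclusion

Whatever the task, a procedure that validates surveys can be used to produce them, at quadratic cost times the radius of the model. This holds for public data, for locally private data, and with the help of an untrusted prover.

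Three questions remain. We bound samples and not running time, and it would be useful to know when `SurBoost` can be made efficient in high dimension. Theorem 8 does not cover protocols that question the same respondent repeatedly. Finally, we do not know whether $\log^2K$ can be replaced by $\log K$ in Theorem 10.

---

# Appendix

## A Related Work

### A.1 Testing, Learning and Verification

Goldwasser et al. (2021) exhibited a quadratic gap between learning a classifier and verifying one. Mutreja and Shafer (2023) showed that verification always needs the square root of the VC dimension. Bun et al. (2026) characterized identity testing against a family of bounded distinguishers by its Rademacher complexity, up to a quadratic factor. These results concern tasks defined by a family of expectations, and they need no radius factor. Theorem 4 covers all tasks, and Theorem 5 shows that the factor is then unavoidable.

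Herman and Rothblum (2022) obtained square-root savings for label-invariant properties. Chiesa and Gur (2018) obtained an exponential saving for a decision problem in which only the positive instances must be certified. This is consistent with Corollary 6, which requires a convincing prover for every population.

### A.2 Techniques

Improving a synthetic distribution against a distinguisher is a well-known form of boosting (Trevisan et al., 2009; Hardt and Rothblum, 2010). The closest precursor of Theorem 4 is Feldman (2017), who reduced search problems to decision problems in the statistical query model, at a cost that depends on the KL radius. That model is polynomially equivalent to sequential LDP (Kasiviswanathan et al., 2011), so the main novelty of Theorem 8 is its optimal bound. General tests on samples can be exponentially stronger than statistical queries.

Our step combines the view of a test as a bet (Shafer, 2021) with the averaging of sequential forecasts (Yang and Barron, 1999). It gains order $1/s$ from each batch of $s$ samples. A plain hybrid argument followed by multiplicative weights gains only order $1/s^2$.

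The proof of Theorem 10 uses the conditioning technique of Montanari (2008) and Raghavendra and Tan (2012). Blanc and Valiant (2025) applied it in a similar way to compare adaptive and oblivious corruptions of a sample, with polynomial overhead. We adapt their approach to distance estimation, where the slack $\eta$ permits a quadratic bound.

## B Proofs of Section 3: Validators and Learners

Fix the population, and let $r(Q)$ be the probability that the validator rejects $Q$. The following lemma is used in the public, private and Gaussian settings.

**Lemma 11.** *Let $\Phi\ge0$ be a function on surveys with $\Phi(Q_0)\le R$. Suppose that, whenever $\Phi(Q)<\infty$,*

$$\mathbb E\,\Phi(\texttt{Step}(Q))\le\Phi(Q)-\frac\lambda s\,\mathbb E\log L,\tag{2}$$

*where $L$ is the payoff for $Q$ and the data come from the population. Then each attempt of `SurBoost` returns with probability at least $1/8$, and the output satisfies $r<2/3$ with probability at least $1-\delta$.*

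*Proof.* We have $\mathbb E_Q\psi\le1/3$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/12$. Hence

$$\mathbb E\log L\ge\frac1{12}\Big(r(Q)-\frac13\Big)-\frac1{144}=\frac1{12}\Big(r(Q)-\frac5{12}\Big).$$

Summing (2) over the $T$ steps and using $\Phi\ge0$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,r(Q_t)\le\frac5{12}+\frac{12Rs}{\lambda T}\le\frac12 .$$

By Markov's inequality, the survey chosen in Line 3 has $r\le7/12$ with probability at least $1/7$.

The threshold $5/8$ is at distance $1/24$ from both $7/12$ and $2/3$. By Hoeffding's inequality, a survey with $r\le7/12$ fails Line 4 with probability at most $e^{-m/288}\le\delta/8$. Likewise, a survey with $r\ge2/3$ passes with probability at most $\delta/8$.

So an attempt returns with probability at least $\frac17\cdot\frac78=\frac18$, and it returns a survey with $r\ge2/3$ with probability at most $\delta/8$. Attempts are independent and identically distributed, so the claim follows. ∎

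If we allow only $\lceil8\log(1/\delta)\rceil$ attempts and return $Q_0$ when all of them fail, the error probability is at most $2\delta$.

### B.1 Proof of Theorem 4: Correctness of `SurBoost`

Take $\Phi(Q)=\mathrm{KL}(P\|Q)$, and fix $Q$ with $\Phi(Q)<\infty$. By the definition of $L_j$,

$$\sum_xQ(x)L_j(X_{<j},x)=L_{j-1}(X_{<j}).$$

Also $L_j\ge11/12$. So $H_j$ is a probability distribution with the same support as $Q$. Since $X_j\sim P$ is independent of $X_{<j}$,

$$\Phi(Q)-\Phi(H_j)=\sum_xP(x)\log\frac{L_j(X_{<j},x)}{L_{j-1}(X_{<j})}=\mathbb E\big[\log L_j-\log L_{j-1}\,\big|\,X_{<j}\big].$$

Take expectations and sum over $j$. The right side telescopes to $\mathbb E\log L$. Lemma 3 and the convexity of $\Phi$ now give

$$\mathbb E\,\Phi(\texttt{Step}(Q))\le\frac1s\sum_{j=1}^s\mathbb E\,\Phi(H_j)=\Phi(Q)-\frac1s\,\mathbb E\log L .$$

This is (2) with $\lambda=1$. By Definition 2, every survey with $r<2/3$ is credible. By Lemma 11, the output is therefore credible with probability at least $1-\delta$. The expected number of samples is at most $8s(T+m)$. ∎

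### B.2 Proof of Theorem 5: Optimality

**The model.** Let $E=\mathbb F_2^{2d}$, with the symplectic form

$$\omega(x,y)=\sum_{i=1}^d(x_iy_{d+i}+x_{d+i}y_i).$$

Let $\mathcal X=[k]\times E$, and call the first coordinate the *block*. The model consists of all distributions under which the block is uniform. Its radius around the uniform distribution is $2d\log2$. Write $Q_j$ for the conditional distribution in block $j$, and define

$$S_Q=\{(j,x):Q_j(x)>2^{-d}/8\},\qquad\gamma(Q)=\frac1k\sum_j\Pr_{x,y\sim Q_j}[\omega(x,y)=1],$$

where $x$ and $y$ are independent. The set $S_Q$ has at most $8\cdot2^d$ points in each block.

We claim that $Q(S_Q)<1/2$ implies $\gamma(Q)\ge1/16$. Let $v_j$ be the restriction of $Q_j$ to the points outside $S_Q$, and let $w_j$ be its mass. Then $\|v_j\|_2^2\le2^{-d}/8$. The matrix with entries $(-1)^{\omega(x,y)}$ has orthogonal rows, so its operator norm is $2^d$. Therefore

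$$2\Pr_{x,y\sim Q_j}[\omega(x,y)=1]\ge\sum_{x,y}v_j(x)v_j(y)\big(1-(-1)^{\omega(x,y)}\big)\ge w_j^2-\frac18 .$$

The $w_j$ have average more than $1/2$, so the claim follows from Jensen's inequality.

**The relation.** If $Q(S_Q)\ge1/2$, we declare $Q$ credible for $P$ when $P(S_Q)\ge1/4$. Otherwise, we declare it credible when $\gamma(P)>0$. By the claim, every distribution is credible for itself.

**The validator.** In the first case, it estimates $P(S_Q)$ with $O(1)$ samples. In the second case, it counts the pairs of samples that lie in the same block and have $\omega=1$. It accepts if this count $Y$ is positive, so it always rejects when $\gamma(P)=0$.

Suppose that $P=Q$. Each pair is counted with probability $p=\gamma(Q)/k\ge1/(16k)$, so $\mathbb EY=\binom s2p$. Two pairs that share one sample are both counted with probability at most $p/k$, and disjoint pairs are independent. Hence $\mathrm{Var}\,Y\le(1+2s/k)\,\mathbb EY$. By Chebyshev's inequality,

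$$\Pr[Y=0]\le\frac{32k+64s}{s(s-1)},$$

which is at most $1/3$ for $s=\lceil C\sqrt k\rceil$.

**The lower bound.** A *Lagrangian* is a $d$-dimensional subspace on which $\omega$ vanishes. Draw independent uniform Lagrangians $V_1,\dots,V_k$, and let $P_j$ be uniform on $V_j$. Then $\gamma(P)=0$, so a credible output $Q$ must satisfy $P(S_Q)\ge1/4$.

Condition on the learner's samples and coins, which fixes $Q$. Let $U_j$ be the span of the samples in block $j$. All Lagrangians containing $U_j$ have the same likelihood, so $V_j$ is uniform among them.

We have $V_j\subseteq U_j^\perp$, where orthogonality refers to $\omega$. By Witt's extension theorem, the linear maps that preserve $\omega$ and fix $U_j$ act transitively on $U_j^\perp\setminus U_j$. The conditional mean of $P_j(x)$ is thus constant on that set.

If block $j$ has at most $d/2$ samples, then $P_j(U_j)\le2^{-d/2}$ and $|U_j^\perp\setminus U_j|\ge2^{3d/2-1}$. The conditional mean of the $P_j$-mass of $S_Q$ in this block is then at most

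$$2^{-d/2}+\frac{8\cdot2^d}{2^{3d/2-1}}=17\cdot2^{-d/2}\le\frac1{16}.$$

With at most $kd/32$ samples, at most $k/16$ blocks have more than $d/2$ samples. Hence $\mathbb E\,P(S_Q)\le1/8$. By Markov's inequality, the learner succeeds with probability at most $1/2$. ∎

### B.3 Proofs of Corollaries 6 and 7

*Proof of Corollary 6.* For each $Q\in\mathcal C$, fix a prover that makes the verifier abort with probability at most $1/3$ when the population is $Q$. To test $Q$, simulate the verifier with this prover on samples from $P$, and reject if it aborts. This is a validator for the relation "$r(Q)<2/3$". By Theorem 4, `SurBoost` finds a $Q$ with $r(Q)<2/3$ with probability at least $1-\delta$.

Now repeat the simulation for this $Q$ up to $\lceil3\log(1/\delta)\rceil$ times, and return the first answer. All the runs abort with probability at most $\delta$. A wrong answer is returned with probability at most $\beta/(1-r(Q))\le3\beta$. ∎

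*Proof of Corollary 7.* Restrict the validator to the convex hull of the $P_i$, which has radius at most $\rho$. Theorem 4 gives a learner with $N=O(\rho s^2+s)$ samples and error at most $1/4$. A credible output identifies $i$. By Fano's inequality,

$$N\rho\ge\tfrac34\log M-\log2\ge\tfrac14\log M .$$

Thus $(\rho s)^2+\rho s\ge c\log M$. Since $\log M\ge1$, this gives $\rho s\ge c'\sqrt{\log M}$. ∎

## C Proofs of Section 4: Surveys with LDP

*Proof of Theorem 8.* Each respondent sends one message through a channel of the validator, and everything else is computed from messages. This proves privacy. It remains to verify (2) for $\Phi(Q)=\mathrm{KL}(P\|Q)$.

Fix $j$ and condition on $(\xi,Z_{<j})$. By the definition of $L_{j-1}$, we have $\sum_xQ(x)f_j(x)=0$. All the $L_j$ lie in $[11/12,13/12]$, so $|g_j|\le2/11$. Write $G=g_j(Z_j)$, so that $\mathbb EG=\sum_xP(x)f_j(x)$. We claim that

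$$\Phi(Q)-\Phi(H_j)\ge\lambda\,\mathbb E\log(1+G).\tag{3}$$

Suppose first that $\lambda=1$ and $H_j=Q(1+f_j)$. The left side of (3) equals $\sum_xP(x)\log(1+f_j(x))$. The claim follows from Jensen's inequality applied to $W_j(\cdot|x)$.

Now suppose that $\alpha\le1$. For all $x,x',z$, privacy gives

$$|W_j(z|x)-W_j(z|x')|\le(e^\alpha-1)\min_{x''}W_j(z|x'')\le(e^\alpha-1)\Pr[Z_j=z].$$

So $\max f_j-\min f_j\le(e^\alpha-1)\,\mathbb E|G|$. By Hoeffding's lemma,

$$\log\sum_xQ(x)e^{\lambda f_j(x)}\le\frac{\lambda^2(e^\alpha-1)^2}{8}\,\mathbb EG^2=\frac\lambda4\,\mathbb EG^2 .$$

It follows that $\Phi(Q)-\Phi(H_j)\ge\lambda\,\mathbb E[G-G^2/4]$. This proves (3), because $\log(1+g)\le g-g^2/4$ for $|g|\le1/2$.

Since $1+G=L_j/L_{j-1}$, taking full expectations in (3) and summing gives

$$\sum_{j=1}^s\mathbb E\big[\Phi(Q)-\Phi(H_j)\big]\ge\lambda\big(\mathbb E\log L-\mathbb E\log L_0(\xi)\big)\ge\lambda\,\mathbb E\log L .$$

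The last step uses $\mathbb EL_0(\xi)=1$ and Jensen's inequality. Convexity and Lemma 3 yield (2). Finally, $1/\lambda=O(\min\{1,\alpha^2\})$, so Lemma 11 completes the proof. ∎

## D Proofs of Section 5: The Gaussian Sequence Model

We work with the process $Y_t=t\theta+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^d$. Given $N$ samples, we can generate it on $[0,N]$ from their sum and an independent Brownian bridge. Disjoint time intervals provide fresh data.

A *validator with time $s$ and radius $\rho$* assigns to each $\mu\in\Gamma$ a test $\psi(Y_s)$. It tests $\theta=\mu$ against $\{\theta\in\Gamma:\|\theta-\mu\|_2\ge\rho\}$ with errors at most $1/3$. Here $s>0$ need not be an integer.

**Lemma 12.** *For such a validator, there is a step that uses time $s$, returns a point of $\Gamma$, and satisfies (2) with $\lambda=1$ and $\Phi(\mu)=\frac12\|\theta-\mu\|_2^2$.*

*Proof.* Define $L$ by (1). For $t<s$, set

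$$\ell(t,y)=\mathbb E\,L\big(y+(s-t)\mu+B_{s-t}\big),\qquad u_t=\nabla_y\log\ell(t,Y_t).$$

The function $\ell$ is smooth and takes values in $[11/12,13/12]$. It satisfies $\ell(0,0)=1$ and

$$\partial_t\ell+\langle\mu,\nabla\ell\rangle+\tfrac12\Delta\ell=0 .$$

Differentiating the Gaussian density shows that $\|u_t\|_2\le(s-t)^{-1/2}$. Itô's formula gives

$$d\log\ell(t,Y_t)=\langle u_t,dB_t\rangle+\Big(\langle u_t,\theta-\mu\rangle-\tfrac12\|u_t\|_2^2\Big)dt .$$

The drift equals $\Phi(\mu)-\Phi(\mu+u_t)$. For $\tau<s$, the process $u$ is bounded on $[0,\tau]$, so

$$\mathbb E\log\ell(\tau,Y_\tau)=\tau\,\Phi(\mu)-\mathbb E\int_0^\tau\Phi(\mu+u_t)\,dt .$$

As $\tau\uparrow s$, we have $\ell(\tau,Y_\tau)\to L(Y_s)$ almost surely. This holds for the mean $\mu$ by martingale convergence, and hence for $\theta$, because the two path laws are equivalent. By bounded convergence on the left and monotone convergence on the right, the identity extends to $\tau=s$, with left side $\mathbb E\log L$.

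The step returns the Euclidean projection of $\mu+\frac1s\int_0^su_t\,dt$ onto $\Gamma$. Projection does not increase $\Phi$, so Jensen's inequality gives (2). ∎

*Proof of Theorem 9.* Let $n$ be the testing complexity on the right side of the theorem, which we may assume is finite. If $\Gamma$ has diameter less than $2\epsilon$, estimation needs no samples. Otherwise, by convexity, one of the testing problems has an alternative at distance exactly $\epsilon$ from its null. Pinsker's inequality then gives $n\epsilon^2\ge1$.

**Validators at all scales.** We first construct a validator with time $n$ and radius $2\epsilon$. By sufficiency, the given tests may be taken to depend only on $\bar Y\sim\mathcal N(\theta,I_d/n)$.

In the general case, fix a finite net of $\Gamma$ with mesh at most $\min\{\epsilon,1/(6\sqrt n)\}$. For the null $\mu$, use the test of a nearest net point. This choice is measurable, and it raises the null error by at most $1/12$.

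If $\Gamma=-\Gamma$, apply the test at $0$ to $(\bar Y-\mu)/2$ plus independent $\mathcal N(0,3I_d/(4n))$ noise. This is valid because $(\theta-\mu)/2\in\Gamma$.

For $j\ge0$, set $\rho_j=2^{j+1}\epsilon$ and $s_j=4^{-j}n$. Then

$$\mu+2^{-j}\big(Y_{s_j}/s_j-\mu\big)\sim\mathcal N\big(\mu+2^{-j}(\theta-\mu),\,I_d/n\big),$$

and the mean lies in $\Gamma$ by convexity. Applying the validator above to this vector gives a validator with time $s_j$ and radius $\rho_j$.

**Halving the error.** Choose $J$ with $\rho_J\ge\mathrm{diam}\,\Gamma$, and take any $\mu_J\in\Gamma$. For $j=J-1,\dots,0$, run `SurBoost` from $\mu_{j+1}$, using the validator of radius $\rho_j$ and $R=2\rho_j^2$. Use confidence parameter $\delta_j=8^{-j}/256$ and at most $\lceil8\log(1/\delta_j)\rceil$ attempts. Let $\mu_j$ be the output if it lies within $3\rho_j$ of $\mu_{j+1}$. Otherwise, let $\mu_j=\mu_{j+1}$.

Say that stage $j$ *succeeds* if $\|\mu_j-\theta\|_2\le\rho_j$. If $\|\mu_{j+1}-\theta\|_2\le\rho_{j+1}$, then $\Phi(\mu_{j+1})\le2\rho_j^2$. By Lemmas 11 and 12, stage $j$ then succeeds with probability at least $1-2\delta_j$.

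If the first failure is at stage $j$, the final error is at most $2\rho_j+3\sum_{i\le j}\rho_i\le8\rho_j$. Therefore

$$\mathbb E\|\mu_0-\theta\|_2^2\le\rho_0^2+\sum_{j\ge0}2\delta_j\cdot64\rho_j^2=2\rho_0^2\le(3\epsilon)^2 .$$

The total time is at most

$$C\sum_{j\ge0}(j+1)^2\big(\rho_j^2s_j^2+s_j\big)=C\sum_{j\ge0}(j+1)^24^{-j}\big(4\epsilon^2n^2+n\big).$$

Since $1\le n\le\epsilon^2n^2$, this is $O(\epsilon^2n^2)$, even after rounding up to an integer. ∎

## E Proofs of Section 6: Tolerant Testing

*Proof of Theorem 10.* The function $A$ is a polynomial, so $\{A\ge1/2\}$ is compact. This set contains $\Pi$, so $\hat a$ is well defined.

Changing one sample changes $\hat a$ by at most $1/N$. Hence $\mathrm{Var}\,\hat a\le1/(4N)$ by the Efron–Stein inequality. By McDiarmid's inequality, $|\hat a-\mathbb E\hat a|\le\eta/2$ with probability at least $1-\delta$. It therefore suffices to prove that, for $N\ge4s^2$,

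$$\mathrm{TV}(P,\Pi)-\epsilon-\frac{9s\log K+1}{\sqrt N}\ \le\ \mathbb E\hat a\ \le\ \mathrm{TV}(P,\Pi)+\frac2{\sqrt N}.\tag{4}$$

**Upper bound.** Suppose first that the samples come from some $Q\in\Pi$. Draw $s$ indices from $[N]$ with replacement. They are distinct with probability at least $1-s^2/(2N)\ge7/8$, and in that case the selected records have law $Q^{\otimes s}$. So

$$\mathbb E A(\hat P)\ge\tfrac78\cdot\tfrac23=\tfrac7{12}.$$

It follows that $A(\hat P)\ge1/2$, and hence $\hat a=0$, with probability at least $1/6$. The variance bound then gives $(\mathbb E_Q\hat a)^2/6\le1/(4N)$, so $\mathbb E_Q\hat a\le2/\sqrt N$.

For general $P$, couple each sample optimally with a sample from $Q$. This gives $\mathbb E_P\hat a\le\mathbb E_Q\hat a+\mathrm{TV}(P,Q)$. Taking the infimum over $Q\in\Pi$ proves the upper bound in (4).

**Lower bound.** Let $X=(X_1,\dots,X_N)$ be the sample, and let $\hat Q=\hat Q(X)$ attain the minimum that defines $\hat a$. Given $X$, draw $Z_1,Z_2,\dots$ independently from $\hat Q$. This sequence is exchangeable. So the conditional Shannon entropies

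$$h_m=\mathsf H(Z_{m+1}\mid Z_1,\dots,Z_m)$$

are nonincreasing and lie in $[0,\log K]$.

For $U=(Z_1,\dots,Z_m)$, define

$$Q_U=\mathbb E[\hat Q\mid U],\qquad P_U=\mathbb E[\hat P\mid U],\qquad J_U=\mathbb E[\hat Q^{\otimes s}\mid U].$$

Here $J_U$ is the conditional law of the next $s$ draws, and each of its marginals is $Q_U$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(J_U\|Q_U^{\otimes s})=\sum_{j=0}^{s-1}(h_m-h_{m+j}).$$

Let $M=\lceil36s^2\log K\rceil$. Telescoping gives $\sum_{m=0}^{M-1}(h_m-h_{m+j})\le j\log K$. Hence some $m\le36s^2\log K$ satisfies

$$\mathbb E\,\mathrm{KL}(J_U\|Q_U^{\otimes s})\le\frac{s^2\log K}{2M}\le\frac1{72}.$$

Fix this $m$. We show that each of the following three statements holds with probability at least $3/4$ over $U$.

1. $\mathrm{TV}(Q_U,\Pi)\le\epsilon$. By Markov's and Pinsker's inequalities, $\mathrm{TV}(J_U,Q_U^{\otimes s})<1/6$ with probability at least $3/4$. Under $J_U$, the tester accepts with probability $\mathbb E[A(\hat Q)\mid U]\ge1/2$. So $A(Q_U)>1/3$, and the soundness of the tester applies.

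2. $\mathrm{TV}(P,P_U)\le9s\log K/\sqrt N$. The distribution $P_U$ is the average of the conditional laws of the $X_i$. By convexity and the independence of the $X_i$,
$$\mathbb E\,\mathrm{KL}(P_U\|P)\le\frac1N\sum_iI(X_i;U)\le\frac{I(X;U)}N\le\frac{m\log K}N .$$
Thus $\mathbb E\,\mathrm{TV}(P,P_U)^2\le18s^2\log^2K/N$, and Markov's inequality applies.

3. $\mathrm{TV}(P_U,Q_U)\le\mathbb E\hat a+1/\sqrt N$. By convexity, $\mathrm{TV}(P_U,Q_U)\le\mathbb E[\hat a\mid U]$. This conditional mean has variance at most $1/(4N)$, so Chebyshev's inequality applies.

Some value of $U$ satisfies all three statements. For that value, the triangle inequality gives the lower bound in (4). ∎
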